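\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\mj}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic trace estimation with tensor train rank\\ logarithmic in the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

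\begin{abstract}
Random tensor train (TT) vectors make it possible to estimate the trace of a positive semidefinite matrix $A$ of size $N=n^d$ without forming vectors of length $N$. The known guarantees ask for a TT rank $r$ proportional to the tensor order $d$. This work determines how far the rank can be lowered. We show that $d$ can be replaced by $m=\log_n(N\|A\|_F^2/\trace(A)^2)$, a number that exceeds neither $d$ nor the base-$n$ logarithm of the condition number of $A$. For TT vectors built from random hash functions, one sample has relative variance at most $3e^{8m/r}$. Rank $r\ge 4m$ therefore gives the classical sample complexity $\OO(\eps^{-2}\log(1/\delta))$, for every $d$ and with no assumption on the eigenvectors. Gaussian TT vectors need rank of order $m+\sqrt{d/n}$ for bounded variance. Conversely, for every mode size $n\ge2$ and every distribution of TT vectors of rank $r$, estimators of Girard--Hutchinson type need $e^{\Omega(m/r)}$ samples in the worst case. In particular, no choice of distribution avoids a rank linear in $d$ for general matrices. The upper bounds follow from a hypercontractive inequality for random TT vectors whose exponent has the optimal order.
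\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\R^{N\times N}$ be a nonzero symmetric positive semidefinite (PSD) matrix that can be applied to vectors, but whose entries are not at hand. The method of Girard~\cite{Girard} and Hutchinson~\cite{Hutchinson} approximates its trace by
\begin{equation}\label{eq:GH}
 H_\ell(A)=\frac1\ell\sum_{i=1}^\ell\omega_i^TA\omega_i,
\end{equation}
where the $\omega_i$ are independent copies of a random vector $\omega$ that is isotropic, $\EE[\omega\omega^T]=I$. With Gaussian or Rademacher vectors, $\OO(\eps^{-2}\log(1/\delta))$ samples give relative error $\eps$ with probability $1-\delta$; see, e.g.,~\cite{AvronToledo,RoostaAscher}.

When $N=n^d$ and $d$ is large, the test vectors have to be stored in a compressed tensor format. Kronecker products of small random vectors are the cheapest option~\cite{BK21}, but their worst-case sample complexity is exponential in $d$~\cite{MeyerAvron,MSW}. Bujanovi\'c, Kressner, and Oli\'c~\cite{BKO} removed this obstacle by using the Gaussian tensor train (TT) vectors of~\cite{RR}. For TT rank $r$, they proved
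\begin{equation}\label{eq:known}
 \EE[(\omega^TA\omega)^2]\le 3(1+2/r)^{d-1}\trace(A)^2,
\end{equation}
so that $r\ge d-1$ and a median of means restore the classical sample complexity. At the same time, Cama\~no, Epperly, Meyer, and Tropp~\cite{CEMT} obtained a refinement, which for $r\ge d$ reads
\begin{equation}\label{eq:known2}
 \Var[\omega^TA\omega]\le 2\|A\|_F^2+\OO(d/r)\,\trace(A)^2 .
\end{equation}
They also showed that Gaussian TT vectors need $r\gtrsim d$ in the worst case. A linear dependence on $d$ appears as well for the related sketches in~\cite{CDF,KPS}; see~\cite{EKN} for a survey.

A TT vector of rank $d$ has about $nd^3$ parameters, which is a heavy price for large $d$. This raises two questions. Can a different distribution do with a smaller rank? And which matrices actually require a large rank? The examples for which~\eqref{eq:known} is tight are matrices of rank one, whereas the inverses and resolvents met in applications have condition numbers far below $N$.

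We answer both questions in terms of the \emph{effective order}
\begin{equation}\label{eq:m}
 m(A):=\log_n\frac{N\|A\|_F^2}{\trace(A)^2},
 \qquad 0\le m(A)\le\min\{d,\ \log_n\cond(A)\}.
\end{equation}
The upper bounds in~\eqref{eq:m} follow from $\|A\|_F^2\le\lambda_{\max}(A)\trace(A)$. Suppose that $m(A)\le m$. For TT vectors with sparse cores, built from random hash functions, we prove
\[
 \EE[(\omega^TA\omega)^2]\le 3e^{8m/r}\trace(A)^2,
\]
and we obtain~\eqref{eq:known2} with $m$ in place of $d$. Hence rank $4\log_n\cond(A)$ suffices for every tensor order. The elementary bound for sign vectors is $n^m\trace(A)^2$, which can be as large as $\cond(A)\trace(A)^2$ up to a constant. For the inverse of a discretized elliptic operator, our bound permits a rank that depends on neither $d$ nor $n$. For the Gaussian TT vectors of~\cite{BKO,CEMT}, we show that the rank needed for bounded variance is of order $m+\sqrt{d/n}$.

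We then prove that these results are optimal up to the constant in the exponent. For every $n\ge2$, every isotropic distribution of TT vectors of rank $r$ has relative second moment $e^{\Omega(m/r)}$ on some matrix with $m(A)\le m$. The same lower bound holds for the number of samples used by any estimator that is monotone in the quadratic forms, even if the samples are dependent. Taking $m=d$ shows that the rank $d-1$ in~\cite{BKO} can be improved by at most a constant factor for general matrices. The earlier lower bounds cited above concern either rank one or Gaussian cores.

Our main tool is a hypercontractive inequality: the second moment of $\omega^TA\omega/N$ is controlled by the normalized Schatten $p$-norm of $A$, with $p-1$ of order $1/(r\log n)$. Matrix inequalities of this kind are known for noise that acts on each mode independently~\cite{DongEtAl,Montanaro}. Here the modes are coupled, and the exponent has to improve with the rank.

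Section~\ref{sec:prelim} introduces the random vectors and describes their fourth moments. Section~\ref{sec:gh} proves the hypercontractive inequality and derives variance and tail bounds from it. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries on random TT vectors}
\label{sec:prelim}

Throughout, $n\ge2$, $N=n^d$, and $[n]=\{1,\dots,n\}$. We identify $\R^N$ with $(\R^n)^{\otimes d}$, index its entries by $\mi=(i_1,\dots,i_d)\in[n]^d$, and call the $d$ factors \emph{modes}. A vector $x$ has \emph{TT rank at most $r$} if
\[
 x_\mi=\sum_{a_1,\dots,a_{d-1}=1}^r X^{[1]}_{i_1,a_1}X^{[2]}_{a_1,i_2,a_2}\cdots X^{[d]}_{a_{d-1},i_d}
\]
for some cores $X^{[1]},\dots,X^{[d]}$. For $S\subseteq[d]$, the \emph{unfolding} $x_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the others. If $x$ has TT rank at most $r$, then each $x_{[t]}$ has rank at most $r$.

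A \emph{Gaussian TT vector} of rank $r$ has independent standard normal core entries and is scaled by $r^{-(d-1)/2}$. It is isotropic~\cite[Lemma~2]{BKO}. Our best bounds hold for the following distribution.

\begin{definition}
Let $h_k:[r]\times[n]\to[r]$ and $\xi_k:[r]\times[n]\to\{\pm1\}$, for $k\in[d]$, be independent and uniformly random functions. The \emph{hashed TT vector} of rank $r$ has the entries
\[
 \omega_\mi=\prod_{k=1}^d\xi_k(a_{k-1},i_k),\qquad\text{where } a_0=1,\quad a_k=h_k(a_{k-1},i_k).
\]
\end{definition}

The interior cores of this vector have the entries $\xi_k(a,i)\mathbf 1\{h_k(a,i)=b\}$, so it is stored in $\OO(dnr)$ numbers rather than $\OO(dnr^2)$. For $r=1$ it is a Kronecker product of Rademacher vectors. The construction follows known patterns. It is a chain of CountSketch matrices~\cite{CCF}, composed in the manner of~\cite{AhleEtAl}, and it is a signed version of the random branching programs analyzed by Bury~\cite{Bury}.

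Both distributions will be analyzed through an auxiliary vector, which is never computed.

\begin{definition}
Cut the sequence $1,\dots,d$ at each of its $d-1$ gaps independently with probability $1/r$, and let $s_1,\dots,s_b$ be the lengths of the resulting blocks. The Rademacher (Gaussian) \emph{block vector} is $\zeta=z_1\otimes\cdots\otimes z_b$, where the $z_j\in\R^{n^{s_j}}$ are independent Rademacher (standard Gaussian) vectors.
\end{definition}

In the Gaussian case, the next lemma rewrites Wick's formula in the random-cluster form of Fortuin and Kasteleyn~\cite{FK}. An exact formula for these Gaussian moments, with a probabilistic interpretation, is already given in~\cite{CEMT}.

\begin{lemma}\label{lem:blocks}
The hashed TT vector is isotropic and has the same fourth moments as the Rademacher block vector. The Gaussian TT vector has the same fourth moments as the Gaussian block vector.
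\end{lemma}
\begin{proof}
Fix multi-indices $\mi^1,\dots,\mi^4$. Any four objects induce a partition of $\{1,2,3,4\}$, by equality. We call a partition even if all its parts have even size. Let $E_k$ be the partition induced by $i_k^1,\dots,i_k^4$.

For the hashed vector, let $P_k$ be induced by the four pairs $(a_{k-1},i_k)$. Averaging over the signs shows that $\EE[\omega_{\mi^1}\cdots\omega_{\mi^4}]$ is the probability that $P_1,\dots,P_d$ are all even. We have $P_1=E_1$. If $P_k$ has two parts, then $h_k$ maps the two corresponding pairs to the same value with probability $1/r$, independently of $h_1,\dots,h_{k-1}$. Therefore,
\begin{equation}\label{eq:chain}
 P_{k+1}=\begin{cases}E_{k+1}&\text{with probability }1/r,\\
 \text{the common refinement of $P_k$ and $E_{k+1}$}&\text{otherwise.}\end{cases}
\end{equation}
If $P_k$ has one part, the two cases coincide. Thus~\eqref{eq:chain} holds whenever $P_k$ is even.

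For the block vector, let $P_k'$ be induced by the four strings $(i_j,\dots,i_k)$, where $j$ is the first mode of the block containing $k$. Then $\EE[\zeta_{\mi^1}\cdots\zeta_{\mi^4}]$ is the probability that $P'_k$ is even at the end of each block. Within a block the partitions become finer, and a coarsening of an even partition is even. So this is the probability that all $P_k'$ are even. Since $P_1'=E_1$ and $P'_k$ also obeys~\eqref{eq:chain}, the two moments agree. Isotropy follows from $\EE[\omega_\mi\omega_\mj]=\EE[\omega_\mi\omega_\mj^3]=\EE[\zeta_\mi\zeta_\mj^3]=\EE[\zeta_\mi\zeta_\mj]$.

For the Gaussian TT vector, apply Wick's formula to each core. This gives a sum over sequences $(\pi_1,\dots,\pi_d)$ of pairings of $\{1,2,3,4\}$ in which $\pi_k$ refines $E_k$. Summation over the four copies of $a_k$ contributes $r^2$ if $\pi_k=\pi_{k+1}$, and $r$ otherwise. After scaling, a sequence with $j$ changes has weight $r^{-j}$. For the block vector with given cuts, Wick's formula counts those sequences that are constant on each block. A sequence with $j$ changes has this property with probability $r^{-j}$.
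\end{proof}

It is convenient to normalize traces and norms. For a PSD matrix $X$ of size $D$, we set
\[
 \tau(X)=\trace(X)/D,\qquad |X|_p=\tau(X^p)^{1/p}.
\]
For $X$ of size $n^d$, $0\le L\le d$, and $z\in\R^{n^L}$, we define the PSD matrices
\[
 X[z]=\frac1{n^L}(z\otimes I)^TX(z\otimes I),\qquad
 \tau_L(X)=\frac1{n^{d-L}}\sum_i(I\otimes e_i)^TX(I\otimes e_i).
\]
The first has size $n^{d-L}$. The second has size $n^L$ and does not depend on the orthonormal basis $(e_i)$ of $\R^{n^{d-L}}$. If $Y$ is PSD of size $D$ and $z\in\R^D$, then $Y[z]=z^TYz/D$ is a scalar. The usual variance formulas give
\begin{equation}\label{eq:oneblock}
\begin{aligned}
 \EE\,Y[z]^2&\le\tau(Y)^2+\tfrac2D\big(\tau(Y^2)-\tau(Y)^2\big)&&\text{for Rademacher } z,\\
 \EE\,Y[z]^2&=\tau(Y)^2+\tfrac2D\,\tau(Y^2)&&\text{for Gaussian } z.
\end{aligned}
\end{equation}
Both right-hand sides are at most $3\tau(Y)^2$. Using this once per block, together with $\EE[3^b]=3(1+2/r)^{d-1}$, shows that~\eqref{eq:known} also holds for hashed TT vectors.

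\section{Girard--Hutchinson trace estimation}
\label{sec:gh}

The argument just given loses a factor of $3$ in each of about $d/r$ blocks. We will show that the loss disappears, except in the last block, when one follows $|X|_p$ instead of $\tau(X)$ for a suitable $p>1$. In this section, $q\ge2$ and $p=q/(q-1)\in(1,2]$ are conjugate exponents.

\subsection{Moment bounds for random TT vectors}

Given a PSD matrix $X$ of size $n^d$, we define for $0\le L\le d$
\begin{equation}\label{eq:YL}
 Y_L=\tau_L(X^p)^{1/p},\qquad t_L=\tau(Y_L),\qquad \sigma_L^2=\tau(Y_L^2)-t_L^2 .
\end{equation}
Note that $|Y_L|_p=|X|_p=t_0$, $\sigma_0=0$, and $t_d=\tau(X)$. For $L>d$ we put $t_L=t_d$ and $\sigma_L=\sigma_d$.

The first lemma reduces the contraction of one block to a scalar quadratic form. It is in the spirit of the trace inequalities of Carlen and Lieb~\cite{CarlenLieb} and King~\cite{King}.

\begin{lemma}\label{lem:holder}
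For $1\le L\le d$ and $z\in\R^{n^L}$, it holds that $|X[z]|_p\le Y_L[z]$.
\end{lemma}
\begin{proof}
We use three facts about PSD matrices that hold for $1\le p\le2$; see~\cite[Chapter~V]{Bhatia}. The map $X\mapsto X^p$ is operator convex, $(V^TXV)^p\preceq V^TX^pV$ whenever $V^TV=I$, and $X\mapsto X^{1/p}$ is operator monotone.

Let $M=n^{d-L}$, let $e_1,\dots,e_M$ be an orthonormal eigenbasis of $X[z]$, and set $X_i=(I\otimes e_i)^TX(I\otimes e_i)$. The eigenvalues of $X[z]$ are the numbers $X_i[z]$. By duality, there are $a_i\ge0$ with $\frac1M\sum_ia_i^q=1$ such that
\[
 |X[z]|_p=S[z],\qquad S=\frac1M\sum_ia_iX_i=\sum_{a_i>0}\frac{a_i^q}M\,\big(a_i^{1-q}X_i\big).
\]
The last sum is a convex combination, and $(q-1)p=q$. The first two facts give
\[
 S^p\preceq\frac1M\sum_{a_i>0}X_i^p\preceq\frac1M\sum_i(I\otimes e_i)^TX^p(I\otimes e_i)=\tau_L(X^p).
\]
The third fact yields $S\preceq Y_L$.
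\end{proof}

By~\eqref{eq:oneblock}, a Rademacher block of length $L$ therefore changes $|X|_p^2=t_0^2$ to at most $t_L^2+2n^{-L}\sigma_L^2$ in expectation. For a short block this can be an increase. The next lemma shows that the variance is paid for by the decrease of $t_L$ once the block length is averaged.

\begin{lemma}\label{lem:step}
Let $\beta=4q/\log n$ and $\Delta_L=t_{L-1}^2-t_L^2$. The following statements hold.
\begin{itemize}
\item[(a)] For every $L\ge1$, we have $\Delta_L\ge0$ and $\sigma_L^2-\sigma_{L-1}^2\le\frac\beta2(n-1)n^{L-1}\Delta_L$.
\item[(b)] If $0<\gamma\le1$ and $\beta\gamma\le1$, then
$\displaystyle\sum_{L\ge1}\gamma(1-\gamma)^{L-1}\big(t_L^2+2n^{-L}\sigma_L^2\big)\le|X|_p^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We may assume $L\le d$ and, by continuity, that $X$ is positive definite. Let $\tilde Y=Y_{L-1}\otimes I_n$. Take orthonormal eigenbases $(e_i)$ of $Y_L$ and $(f_j)$ of $\tilde Y$. Choose $(i,j)$ with probability $n^{-L}(e_i^Tf_j)^2$, and let $y$ and $x$ be the eigenvalues belonging to $e_i$ and $f_j$. Then
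\[
 \EE[\varphi(y)\psi(x)]=\tau\big(\varphi(Y_L)\psi(\tilde Y)\big)
\]
for all functions $\varphi,\psi$. Because $\tau_{L-1}(Y_L^p)=Y_{L-1}^p$, we have $\EE[y^p\psi(x)]=\EE[x^p\psi(x)]$ for all $\psi$, that is,
\begin{equation}\label{eq:mart}
 \EE[y^p\mid x]=x^p .
\end{equation}
Jensen's inequality gives $\EE[y\mid x]\le x$. It follows that $t_L=\EE[y]\le\EE[x]=t_{L-1}$, and that
\[
 g:=\EE[y^2]-\EE[x^2]=\EE[(y-x)^2]+2\EE[x(y-x)]\le\EE[(y-x)^2].
\]

By Taylor's formula with integral remainder,
\[
 \frac{y^p-x^p}{p\,x^{p-1}}=y-x+(p-1)(y-x)^2J(y,x),\qquad
 J(y,x)=x^{1-p}\int_0^1(1-\theta)\big((1-\theta)x+\theta y\big)^{p-2}d\theta .
\]
The left-hand side has mean zero by~\eqref{eq:mart}, so
\[
 t_{L-1}-t_L=(p-1)\,\EE[(y-x)^2J(y,x)].
\]
An eigenvalue of a PSD matrix is at most its trace. Hence $x\le\bar x:=n^{L-1}t_{L-1}$ and $y\le n^Lt_L\le n\bar x$. As $1<p\le2$, the function $J$ is nonincreasing in both arguments, and
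\[
 J(y,x)\ge J(n\bar x,\bar x)\ge\frac1{\bar x}\int_0^1\frac{1-\theta}{1+(n-1)\theta}\,d\theta=\frac{\lambda_n}{(n-1)\bar x},
 \qquad\lambda_n:=\frac{n\log n}{n-1}-1 .
\]
With $1/(p-1)=q-1$, these estimates combine to
\begin{equation}\label{eq:g}
 g\le\frac{q-1}{\lambda_n}(n-1)n^{L-1}\,t_{L-1}(t_{L-1}-t_L).
\end{equation}
We have $t_{L-1}(t_{L-1}-t_L)\le\Delta_L$. Moreover, $\lambda_n\ge\frac12\log n$, which is equivalent to the standard inequality $\log n\ge2(n-1)/(n+1)$. Using also $1\le2(n-1)/\log n$, we conclude that
\[
 \sigma_L^2-\sigma_{L-1}^2=g+\Delta_L\le\frac{2q}{\log n}(n-1)n^{L-1}\Delta_L .
\]

(b) Summing the inequalities in (a) gives
\[
 t_L^2+2n^{-L}\sigma_L^2\le t_0^2-\sum_{j=1}^L\Delta_j\Big(1-\beta\Big(1-\frac1n\Big)n^{j-L}\Big).
\]
Multiply by $\gamma(1-\gamma)^{L-1}$ and sum over $L$. The coefficient of $-\Delta_j$ becomes
\[
 (1-\gamma)^{j-1}\Big(1-\beta\gamma\Big(1-\frac1n\Big)\sum_{i\ge0}\Big(\frac{1-\gamma}n\Big)^i\Big)\ge(1-\gamma)^{j-1}(1-\beta\gamma)\ge0. \qedhere
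\]
\end{proof}

An induction over the blocks, modeled on the classical tensorization argument~\cite{Bonami}, now yields the hypercontractive inequality.

\begin{theorem}\label{tm:hyper}
Let $A\in\R^{N\times N}$ be PSD, let $q\ge2$, and let $p=q/(q-1)$.
\begin{itemize}
\item[(a)] If $\omega$ is a hashed TT vector of rank $r$ and $q\le\frac14r\log n$, then
\[
 \EE[(\omega^TA\omega)^2]\le3N^2|A|_p^2 .
\]
\item[(b)] If $\omega$ is a Gaussian TT vector of rank $r$ and $q\le\frac18r\log n$, then
\[
 \EE[(\omega^TA\omega)^2]\le6\,e^{8d/(nr^2)}N^2|A|_p^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:blocks}, we may replace $\omega$ by the block vector $\zeta=z_1\otimes\cdots\otimes z_b$. For a PSD matrix $X$ of size $n^d$, let $X'=X[z_1]\cdots[z_{b-1}]$ be the matrix left after contracting all blocks but the last, with $X'=X$ if $b=1$. Set $\Phi_d(X)=\EE[\tau(X')^2]$. Since $\zeta^TA\zeta/N=A'[z_b]$, it follows from~\eqref{eq:oneblock} that
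\[
 \EE[(\zeta^TA\zeta)^2]\le3N^2\Phi_d(A).
\]
If the first block has length $L<d$, the other modes carry an independent block vector of order $d-L$. Hence
\begin{equation}\label{eq:rec}
 \Phi_d(X)=\sum_{L=1}^{d-1}\frac1r\Big(1-\frac1r\Big)^{L-1}\EE\big[\Phi_{d-L}(X[z])\big]+\Big(1-\frac1r\Big)^{d-1}t_d^2,
\end{equation}
where $z\in\R^{n^L}$ is a Rademacher or Gaussian vector.

(a) We show by induction on $d$ that
\begin{equation}\label{eq:Phi}
 \Phi_d(X)\le|X|_p^2 .
\end{equation}
For $d=1$, this is $t_1\le t_0$. For $d>1$, the induction hypothesis, Lemma~\ref{lem:holder}, and~\eqref{eq:oneblock} give
\[
 \EE\big[\Phi_{d-L}(X[z])\big]\le\EE\,|X[z]|_p^2\le\EE\,Y_L[z]^2\le t_L^2+2n^{-L}\sigma_L^2 .
\]
With $\gamma=1/r$, the last term of~\eqref{eq:rec} equals $\sum_{L\ge d}\gamma(1-\gamma)^{L-1}t_L^2$. Since $\beta\gamma\le1$, Lemma~\ref{lem:step}(b) proves~\eqref{eq:Phi}.

(b) Now $\EE\,Y_L[z]^2$ contains the additional term $2n^{-L}t_L^2\le2n^{-L}t_0^2$. Set
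\[
 \alpha=\min\Big\{1,\frac8{nr}\Big\},\qquad\mu=1+\frac\alpha r,\qquad\gamma=\frac{1+\alpha}{\mu r}.
\]
Then $1-\gamma=(1-1/r)/\mu$ and $\gamma\le2/r$, so $0<\gamma\le1$ and $\beta\gamma\le1$. We claim that $\Phi_d(X)\le(1+\alpha)\mu^d|X|_p^2$, which is clear for $d=1$. Inserting the induction hypothesis into~\eqref{eq:rec} and arguing as in (a), we obtain
\[
 \mu^{-d}\Phi_d(X)\le\sum_{L\ge1}\gamma(1-\gamma)^{L-1}\big(t_L^2+2n^{-L}\sigma_L^2+2n^{-L}t_0^2\big)
 \le\Big(1+\frac{2\gamma}{n-1+\gamma}\Big)|X|_p^2 .
\]
The last fraction is at most $1$, because $\gamma\le n-1$. It is also at most $8/(nr)$, because $\gamma\le2/r$ and $n-1\ge n/2$. This proves the claim, and (b) follows from $(1+\alpha)\mu^d\le2e^{8d/(nr^2)}$.
\end{proof}

\subsection{Variance and tail bounds}

It remains to express $|A|_p$ through the effective order. If $m(A)\le m$, then H\"older's inequality for the eigenvalues gives
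\begin{equation}\label{eq:interp}
 |A|_p^2\le|A|_1^{2-4/q}\,|A|_2^{4/q}\le n^{2m/q}\,\tau(A)^2 .
\end{equation}
This leads to the main result of the section.

\begin{theorem}\label{tm:var}
Let $A\in\R^{N\times N}$ be PSD with $m(A)\le m$.
\begin{itemize}
\item[(a)] For a hashed TT vector of any rank $r\ge1$,
\[
 \EE[(\omega^TA\omega)^2]\le3e^{8m/r}\,\trace(A)^2 .
\]
\item[(b)] For a hashed TT vector of rank $r\ge12m$, where $m\ge1$,
\[
 \Var[\omega^TA\omega]\le2\|A\|_F^2+\frac{29m}r\,\trace(A)^2 .
\]
\item[(c)] For a Gaussian TT vector of rank $r\ge16/\log n$,
\[
 \EE[(\omega^TA\omega)^2]\le6\exp\Big(\frac{16m}r+\frac{8d}{nr^2}\Big)\trace(A)^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
If $r\log n\ge8$, then (a) follows from Theorem~\ref{tm:hyper}(a) and~\eqref{eq:interp} with $q=\frac14r\log n$. Otherwise, $\|\omega\|^2=N$ and isotropy give
\[
 \EE[(\omega^TA\omega)^2]\le N\,\EE\|A\omega\|^2=N\|A\|_F^2\le n^m\trace(A)^2\le e^{8m/r}\trace(A)^2 .
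\]
Part (c) follows from Theorem~\ref{tm:hyper}(b) and~\eqref{eq:interp} with $q=\frac18r\log n$.

For (b), scale $A$ so that $\tau(A)=1$. We keep the notation of the previous proof, and let $s$ be the length of the last block. By~\eqref{eq:oneblock},
\[
 N^{-2}\Var[\omega^TA\omega]\le\Phi_d(A)-1+2\,\EE\big[n^{-2s}\|A'\|_F^2\big].
\]
Apply~\eqref{eq:Phi} and~\eqref{eq:interp} with $q=\frac14r\log n\ge3\log2>2$. As $8m/r\le2/3$, convexity gives
\[
 \Phi_d(A)-1\le e^{8m/r}-1\le12(e^{2/3}-1)\,m/r .
\]
The event $s=d$ contributes at most $2\|A\|_F^2/N^2$ to the last term. Each value $s<d$ has probability at most $1/r$. Given this value, $A'=A[\zeta']$ for a block vector $\zeta'$ of order $d-s$.

We now use the exponent $q=3m\log n$, which lies in $[2,\frac14r\log n]$, and form $Y_{d-s}$ from $A$ as in~\eqref{eq:YL}. The Frobenius norm is at most the Schatten $p$-norm. Together with Lemma~\ref{lem:holder}, this shows that
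\[
 n^{-2s}\|A'\|_F^2\le n^{-2s/q}|A'|_p^2\le e^{-2s/(3m)}\,Y_{d-s}[\zeta']^2 .
\]
By Theorem~\ref{tm:hyper}(a) and~\eqref{eq:interp}, we have $\EE\,Y_{d-s}[\zeta']^2\le3|A|_p^2\le3e^{2/3}$. Since $\sum_{s\ge1}e^{-2s/(3m)}\le3m/2$, the values $s<d$ contribute at most $9e^{2/3}m/r$. Finally, $21e^{2/3}-12<29$.
\end{proof}

The sample bounds of~\cite[Theorem~7 and Corollary~8]{BKO} now hold at the smaller rank, with unchanged constants.

\begin{corollary}\label{cor:tail}
Let $A$ be PSD, $\eps>0$, and $0<\delta<1$. Use hashed TT vectors of rank $r\ge\min\{4m(A),\,d-1\}$ in~\eqref{eq:GH}. If $\ell\ge22\,\eps^{-2}\delta^{-1}$, then
\[
 \PP{|H_\ell(A)-\trace(A)|>\eps\,\trace(A)}\le\delta .
\]
The same bound holds for the median of $k\ge7\log(1/\delta)$ independent estimates with $\ell\ge88\,\eps^{-2}$ samples each.
\end{corollary}
\begin{proof}
By Theorem~\ref{tm:var}(a) or by~\eqref{eq:known}, one sample has variance at most $(3e^2-1)\trace(A)^2\le22\,\trace(A)^2$. The first claim is Chebyshev's inequality. In the second, each estimate fails with probability at most $1/4$. By Chernoff's bound, at least half of them fail with probability at most $(3/4)^{k/2}\le\delta$.
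\end{proof}

We give two examples. Let $K$ be the standard finite difference discretization of $-\nabla\cdot(a\nabla)$ on $[0,1]^d$, with Dirichlet boundary conditions, $n$ interior points per direction, and a scalar coefficient $0<a_0\le a\le a_1$. Then $\cond(K)\le(a_1/a_0)n^2$, so $m(K^{-1})\le2+\log_2(a_1/a_0)$. Even at rank one, the relative variance is thus bounded independently of $n$ and $d$. Next, let $H$ be a symmetric Hamiltonian with spectral norm $\OO(d)$. Its smoothed spectral density at a point $\lambda$ of the spectral interval is proportional to the trace of $((H-\lambda I)^2+\eta^2I)^{-1}$. For $0<\eta\le1$ and $d\ge2$, rank $\OO(\log(d/\eta))$ suffices for this matrix.

\begin{remark}\label{rem:gauss}
The term $d/(nr^2)$ in Theorem~\ref{tm:var}(c) is necessary, already for $A=I$. Each mode forms a block of its own with probability at least $r^{-2}$. By Lemma~\ref{lem:blocks} and Jensen's inequality, a Gaussian TT vector therefore satisfies
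\[
 N^{-2}\,\EE\|\omega\|^4=\EE\prod_{j=1}^b\big(1+2n^{-s_j}\big)\ge(1+2/n)^{d/r^2}\ge e^{d/(nr^2)} .
\]
Together with Theorem~\ref{tm:varlower} below, this shows that Gaussian TT vectors have bounded relative variance on the class $m(A)\le m$, for $1\le m\le d$, if and only if $r\gtrsim m+\sqrt{d/n}$. (The bounded ranks excluded in Theorem~\ref{tm:var}(c) occur only for bounded $n$, and are then covered by~\eqref{eq:known}.)
\end{remark}

\begin{remark}\label{rem:two}
As $n,r\to\infty$, the constant $8$ in Theorem~\ref{tm:var}(a) can be replaced by $2+o(1)$, uniformly in $m$ and $d$. In the proof of Lemma~\ref{lem:step}, we also have $g\le\EE[y^2]\le n^Lt_L^2$. Average this bound, with weight $(t_{L-1}-t_L)/(2t_{L-1})$, against~\eqref{eq:g}, with the complementary weight. The result is
\[
 g\le\Big(\frac{q-1}{2\lambda_n}(n-1)n^{L-1}+\frac{n^L}4\Big)\Delta_L .
\]
Hence the lemma also holds with $\beta=3+q/\lambda_n$, and Theorem~\ref{tm:hyper}(a) holds for $2\le q\le(r-3)\lambda_n$. The claim follows from~\eqref{eq:interp} and $\lambda_n\ge\log n-1$.
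\end{remark}

\section{Lower bounds for arbitrary random TT vectors}
\label{sec:lower}

We now show that no other distribution can do essentially better. As in the lower bounds for rank one in~\cite{MSW}, the hard matrices contain a random Kronecker vector. If $n$ is much larger than $r$, the rank constraint is felt in each single mode. For small $n$ this fails, and we have to treat a window of modes at once while still gaining $1/r$ from each of them.

\begin{lemma}\label{lem:window}
Let $\nu\ge2$, and let $x\in(\CC^\nu)^{\otimes k}\otimes\CC^M$ be a unit vector whose unfoldings $x_{[1]},\dots,x_{[k]}$ have rank at most $r$. Let $u=u_1\otimes\cdots\otimes u_k$, where the $u_j$ are independent and uniform on the sphere of radius $\sqrt\nu$ in $\CC^\nu$. Then $Q=\|(u^*\otimes I)x\|^2$ has mean $1$, and its variance $v$ satisfies:
\begin{itemize}
\item[(a)] $\displaystyle v\ge\frac{\nu-1}{\nu r}\Big(\frac{\nu-1}{\nu+1}\,k-h\Big)$ for every integer $h\ge\log_\nu r$;
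\item[(b)] $\displaystyle\EE\sqrt Q\le1-\frac{v}{4(2+8^k\sqrt v)}$.
\end{itemize}
\end{lemma}
\begin{proof}
The mean is $1$ because $\EE[uu^*]=I$.

(a) Let $\rho_S=x_Sx_S^*$ for $S\subseteq[k]$. Unitary invariance gives $\EE[u_ju_j^*\otimes u_ju_j^*]=\frac\nu{\nu+1}(I+F)$, where $F$ swaps the two factors. Expanding the product over $j$, we find
\[
 \EE[Q^2]=\Big(\frac\nu{\nu+1}\Big)^k\sum_{S\subseteq[k]}\trace(\rho_S^2)=\EE_S\big[\nu^{|S|}\trace(\rho_S^2)\big].
\]
Here the random set $S$ contains each mode independently with probability $1/(\nu+1)$.

Since $\trace(\rho_S)=1$, we have $\trace(\rho_S^2)\ge1/\operatorname{rank}(x_S)$. The rank of $x_S$ is at most $\nu^{|S|}$. For $0\le t\le k$, it is also at most $r\nu^{|S\triangle[t]|}$, because moving one mode between rows and columns multiplies the rank by at most $\nu$. Set
\[
 W_t=|S|-|S\triangle[t]|=2|S\cap[t]|-t,\qquad W=\max_{0\le t\le k}W_t .
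\]
Then $W_t$ is a random walk that steps up with probability $1/(\nu+1)$ and down otherwise. As $\nu^h\ge r$,
\[
 \nu^{|S|}\trace(\rho_S^2)\ge\max\Big\{1,\frac{\nu^W}r\Big\}\ge1+\frac1r\sum_{j>h}(\nu^j-\nu^{j-1})\mathbf 1\{W\ge j\}.
\]
Let $\tilde W_t$ be the walk with the two step probabilities exchanged, and let $\tilde W$ be its maximum up to time $k$. A path stopped at its first visit to level $j$ has $j$ more steps up than down, so the exchange multiplies its probability by $\nu^j$. Thus $\nu^j\PP{W\ge j}=\mathbb P\{\tilde W\ge j\}$, and
\[
 v\ge\frac{\nu-1}{\nu r}\sum_{j>h}\mathbb P\{\tilde W\ge j\}\ge\frac{\nu-1}{\nu r}\big(\EE[\tilde W_k]-h\big).
\]
It remains to insert $\EE[\tilde W_k]=k(\nu-1)/(\nu+1)$.

(b) We compare moments, as Montanaro~\cite{Montanaro} does for product measurements. A real polynomial $P$ of degree at most $2k$ in independent Gaussian variables satisfies $\|P\|_{L_3}\le2^k\|P\|_{L_2}$; see~\cite[Chapter~5]{Janson}. Write $f=Q-1=u^*Cu$ with the Hermitian matrix $C=\rho_{[k]}-\nu^{-k}I$. Replacing each $u_j$ by a complex Gaussian vector turns $f$ into such a polynomial. It equals $Rf$, where $R\ge0$ depends only on the lengths of the Gaussian vectors and is independent of $f$. Since $\|R\|_{L_3}\ge\|R\|_{L_2}$, we obtain $\EE|f|^3\le8^kv^{3/2}$.

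We may assume $v>0$. Using $(1+\sqrt Q)^2\le2(2+f)$ and the Cauchy--Schwarz inequality,
\[
 1-\EE\sqrt Q=\frac12\EE\big[(\sqrt Q-1)^2\big]\ge\frac14\,\EE\Big[\frac{f^2}{2+f}\Big]
 \ge\frac{v^2}{4\,\EE[f^2(2+f)]}\ge\frac v{4(2+8^k\sqrt v)} . \qedhere
\]
\end{proof}

The factor $8^k$ becomes harmless after merging a fixed number of modes into one. From now on, $c=10^{-4}$; we have not tried to optimize this constant.

\begin{proposition}\label{prop:hard}
Let $r\ge1$ and $1\le m\le d$ be integers. There is a random symmetric matrix $B\in\R^{N\times N}$ with $0\preceq B\preceq n^mI$, $\trace(B)=N$, and $\EE[B]=I$, such that every $x\in\R^N$ of TT rank at most $r$ satisfies
\[
 \EE\sqrt{x^TBx}\le2e^{-cm/r}\|x\| .
\]
\end{proposition}
\begin{proof}
Let $\nu=n^{13}\ge2^{13}$ and $h=\max\{1,\lceil\log_\nu r\rceil\}$. Then $\nu^{h-1}\le r\le\nu^h$ and $h\le r$. Lemma~\ref{lem:window}(a) with $k=2h$ gives $v\ge v_0:=h/(2r)$, and
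\[
 8^k\sqrt{v_0}\le64^h\sqrt{h/2}\;2^{-13(h-1)/2}=64\sqrt{h\,2^{-h}}<46 .
\]
The fraction in Lemma~\ref{lem:window}(b) increases with $v$. Therefore,
\begin{equation}\label{eq:window}
 \EE\sqrt Q\le1-\frac{v_0}{192}=1-\frac h{384\,r}.
\end{equation}

Let $w=\lfloor m/(26h)\rfloor$. Merge the first $26hw$ modes, in consecutive groups of $13$, into $2hw$ modes of size $\nu$. Let $u$ be a random Kronecker vector on these modes as in Lemma~\ref{lem:window}, and set $B=\operatorname{Re}(uu^*)\otimes I$, with $B=I$ if $w=0$. The first three properties follow from $\|u\|^2=n^{26hw}\le n^m$ and $\EE[uu^*]=I$.

For real $x$, we have $x^TBx=\|(u^*\otimes I)x\|^2$. Carry out this contraction in $w$ successive windows of $2h$ merged modes. Each unfolding $[t]$ of a partially contracted vector arises from such an unfolding of $x$ by multiplication from the left, so its rank is at most $r$. Conditionally on the earlier windows, \eqref{eq:window} therefore applies to each window. This gives
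\[
 \EE\sqrt{x^TBx}\le\exp\Big(-\frac{wh}{384\,r}\Big)\|x\|\le\exp\Big(\frac h{384\,r}-\frac m{9984\,r}\Big)\|x\|\le2e^{-cm/r}\|x\| . \qedhere
\]
\end{proof}

\paragraph{Lower bounds for the variance.}
The three bounds in the next theorem correspond to Theorem~\ref{tm:var}(a), Theorem~\ref{tm:var}(b), and Remark~\ref{rem:two}.

\begin{theorem}\label{tm:varlower}
Let $\omega\in\R^N$ be any isotropic random vector of TT rank at most $r$, and let $1\le m\le d$ be an integer. Then, with the supremum taken over PSD matrices,
\[
 \sup_{m(A)\le m}\frac{\EE[(\omega^TA\omega)^2]}{\trace(A)^2}
 \ge\max\bigg\{\frac14e^{2cm/r},\quad1+\frac{m-3\lceil\log_nr\rceil}{6r},\quad\Big(\frac{1+2/r}{1+2/n}\Big)^m\bigg\}.
\]
\end{theorem}
\begin{proof}
Let $V$ be one of the three quantities. It suffices to find a random $B$ with $0\preceq B\preceq n^mI$ and $\trace(B)=N$ such that $\EE[(x^TBx)^2]\ge V$ for all unit vectors $x$ of TT rank at most $r$. Indeed, such a matrix has $m(B)\le m$. If it is drawn independently of $\omega$, then $\EE[(\omega^TB\omega)^2]\ge V\,\EE\|\omega\|^4\ge VN^2$.

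For the first bound, take $B$ from Proposition~\ref{prop:hard} and set $Q=x^TBx$. H\"older's inequality gives $1=\EE[Q]\le(\EE\sqrt Q)^{2/3}(\EE[Q^2])^{1/3}$, so $\EE[Q^2]\ge\frac14e^{2cm/r}$.

The second bound is trivial unless $m>3\lceil\log_nr\rceil$. In that case, take $B=\operatorname{Re}(uu^*)\otimes I$ and apply Lemma~\ref{lem:window}(a) with $\nu=n$ and $k=m$.

For the third bound, take $B=u_1u_1^T\otimes\cdots\otimes u_mu_m^T\otimes I$, where the $u_j$ are independent and uniform on the sphere of radius $\sqrt n$ in $\R^n$. With $\rho=x_{[1]}x_{[1]}^T$, which has rank at most $r$,
\[
 \EE\|(u_1^T\otimes I)x\|^4=\frac n{n+2}\big(\trace(\rho)^2+2\,\trace(\rho^2)\big)\ge\frac{1+2/r}{1+2/n}\,\|x\|^4 .
\]
Repeating this step $m$ times completes the proof.
\end{proof}

\begin{remark}
The first bound shows that the exponent in Theorem~\ref{tm:hyper}(a) has the optimal order. Suppose that isotropic TT vectors of rank $r$ satisfy $\EE[(\omega^TA\omega)^2]\le CN^2|A|_p^2$ with $C$ independent of $d$. Taking $m=d\to\infty$ in~\eqref{eq:interp} forces $q\le c^{-1}r\log n$.

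The second bound bears on the discussion in~\cite[Section~4]{BKO}, where $A=I$ is used to rule out a variance of order $\|A\|_F^2$ for Gaussian TT vectors. Hashed TT vectors have zero variance on that example. Nevertheless, for $m\ge6\lceil\log_nr\rceil$, every isotropic distribution has worst-case relative variance at least $m/(12r)$, although $\|A\|_F^2/\trace(A)^2\le n^{m-d}$. So the second term in Theorem~\ref{tm:var}(b) is sharp up to a constant in this range.

The third bound shows that the constant $2$ in Remark~\ref{rem:two} cannot be lowered when $n/r\to\infty$.
\end{remark}

\paragraph{Lower bounds for the number of samples.}
A large variance could be due to rare events, which a median would ignore. Proposition~\ref{prop:hard} excludes this possibility.

A \emph{monotone estimator} draws $\omega_1,\dots,\omega_\ell$ from a joint distribution that does not depend on $A$. It returns a function of $\omega_1^TA\omega_1,\dots,\omega_\ell^TA\omega_\ell$ that is nondecreasing in each argument. The function may be random and may depend on the vectors, which need not be independent or isotropic. Means, medians of means, trimmed means, and averages of Rayleigh quotients are all of this form.

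\begin{theorem}\label{tm:samples}
Let $1\le m\le d$ be an integer. Consider a method that evaluates $\ell$ quadratic forms with real vectors of TT rank at most $r$. Suppose that it approximates $\trace(A)$ to relative error $1/2$, with probability at least $3/4$, for every symmetric positive definite $A\in\R^{N\times N}$ with $\cond(A)\le9n^m$.
\begin{itemize}
\item[(a)] If the method is a monotone estimator, then $\ell\ge e^{cm/r}/12$.
\item[(b)] If the method is arbitrary and possibly adaptive, but keeps its guarantee whenever the quadratic forms are returned with relative error at most $\eta\in(0,1]$, then $\ell\ge\sqrt\eta\,e^{cm/r}/12$.
\end{itemize}
\end{theorem}
\begin{proof}
Draw $B$ from Proposition~\ref{prop:hard}, independently of the method, and set $A_1=I+8B$. Then $\trace(A_1)=9N$ and $\cond(A_1)\le9n^m$. Let $x_1,\dots,x_\ell$ have TT rank at most $r$ and be independent of $B$. Markov's inequality and the union bound give
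\begin{equation}\label{eq:union}
 \PP{8\,x_i^TBx_i>\eta\|x_i\|^2\text{ for some }i}\le2\ell\sqrt{8/\eta}\;e^{-cm/r}.
\end{equation}

(a) Run the estimator on $A_0=2I$ and on $A_1$ with the same randomness. With probability at least $1/2$, both runs succeed. The first output is then at most $3N$, and the second is at least $9N/2$. By monotonicity, $\omega_i^TA_1\omega_i>\omega_i^TA_0\omega_i$ for some $i$. This is the event in~\eqref{eq:union} with $\eta=1$, and the claim follows from $4\sqrt8<12$.

(b) Let $x_1,\dots,x_\ell$ be the queries made on $A_0=I$ with exact answers. Run the method on $A_1$ with the same randomness. Answer a query $x$ by $\|x\|^2$ if $8x^TBx\le\eta\|x\|^2$, and exactly otherwise. These answers have relative error at most $\eta$. Outside the event in~\eqref{eq:union}, the two runs coincide, and they cannot both succeed. That event thus has probability at least $1/2$.
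\end{proof}

The matrices in Theorem~\ref{tm:samples} have $m(A)\le m+4$. By Theorem~\ref{tm:var}(a), the estimator~\eqref{eq:GH} with $\OO(e^{8(m+4)/r})$ hashed TT vectors meets the stated guarantee. The optimal number of samples for monotone estimators is therefore $e^{\Theta(m/r)}$, up to constant factors, uniformly in $n$ and $d$.

\section{Conclusions}

The TT rank needed for Girard--Hutchinson trace estimation is governed by the effective order $m(A)$, of which the tensor order is the largest possible value. On matrices with condition number at most $\kappa\ge9n$, a number of samples that depends only on $\eps$ and $\delta$ can be attained if and only if $r\gtrsim\min\{d,\log_n\kappa\}$. Hashed TT vectors attain this threshold, and they need $\OO(dnr)$ storage. Gaussian TT vectors require an additional rank of order $\sqrt{d/n}$ for bounded variance.

Our upper bounds use only fourth moments, so the logarithmic dependence on $1/\delta$ relies on a median of means. The lower bounds concern methods based on quadratic forms, and they make no claim about methods that process the full products $A\omega_i$. We have not tested the hashed vectors numerically.

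\end{document}
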